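# The Optimal Bias Floor of Byzantine-Robust Optimization for Every Byzantine Fraction and Every Number of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust methods need an honest majority, and on heterogeneous data they stop at a bias floor. We determine how both limits change when the server may return $\ell$ models, one of which must be good. Let at least an $\alpha$-fraction of the workers be regular, with nonconvex $(L_0,L_1)$-smooth losses and gradient heterogeneity $\zeta$. For every $\alpha\in(0,1)$ and $\ell\ge1$, the smallest gradient norm that can be guaranteed is
$$\Theta\left(\zeta\sqrt{\frac{\log(1/\alpha)}{\log((\ell+1)\alpha)}}\right)$$
if $(\ell+1)\alpha>1$, and it is infinite otherwise. The hidden constants are absolute. The leading constant tends to exactly $1$ when $\alpha\to0$ and $\ell=\alpha^{-1-\theta}$ for a fixed $\theta>0$. The classical single-model floor is the case $\ell=1$. A deterministic server attains the bound with a dimension-free number of queries. With stochastic gradients, an explicit randomized method approaches it at rate $\widetilde O(K^{-1/4})$, with a list size that does not depend on the confidence level.

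## 1 Introduction

In distributed learning, some workers may be faulty or hostile, and the others may hold different data. Guarantees in this setting consist of a term that vanishes with the number $K$ of stochastic gradients and a term that does not. Bolatov et al. [1], for example, prove the bound $O(K^{-1/4})+4\kappa\zeta$ for normalized momentum under $(L_0,L_1)$-smoothness, where $\kappa$ measures the robustness of the aggregator. They leave a tighter description of this floor open.

For a server that returns one model, the order of the floor is known. With Byzantine fraction $\delta$ it is $\zeta\sqrt{\delta/(1-2\delta)}$, and no guarantee is possible for $\delta\ge1/2$ [2, 3]. The reason is ambiguity: two groups of workers can look equally honest and prefer different models. This does not rule out returning both models and choosing between them later, for instance on validation data. To know how much Byzantine workers really destroy, one must know how many models are needed for each accuracy.

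**Contributions.** We answer this question for all parameters.

- We determine the floor up to absolute constants for every pair $(\alpha,\ell)$, where $\alpha=1-\delta$. This includes the exact breakdown point $\delta=\ell/(\ell+1)$ and the rate at which the floor diverges near it.
- We find the exact exponent of the list size. As $\alpha\to0$ with $r/\zeta$ fixed, gradient norm $r$ requires $\alpha^{-1-\zeta^2/r^2+o(1)}$ models, and that many suffice.
- Both upper bounds hold for a deterministic server, without trusted workers or secret randomness. The lower bounds hold for arbitrary protocols.

The main difficulty is the exact budget. Repeating a method that succeeds with probability about $\alpha$ loses a constant factor in the list size, and more at high confidence. Near the breakdown point even a factor $1.01$ is too much. We therefore build a large pool of candidates and round it to a short list, charging every selected model to its own group of almost $\alpha n$ workers.

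## 2 Assumptions and Problem Setup

**Problem.** There are $n$ workers. An unknown fixed set $\mathcal G$ of $G\ge\alpha n$ workers is regular, and the objective is
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad x\in\mathbb R^d.$$
In a *query*, the server broadcasts a point and every worker replies with a vector. Byzantine workers know the instance, the history and the current regular replies. Logarithms are natural unless a base is shown.

**Assumptions.** We use the assumptions of [1], without an honest majority. The server knows the constants.

**Assumption 1 (Lower boundedness).** Each $f_i$, $i\in\mathcal G$, is bounded below, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** For $i\in\mathcal G$ and all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|\Big)\|x-y\|.$$

**Assumption 3 (Oracle).** Each regular worker can draw independent unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma^2$.

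**Assumption 4 (Heterogeneity).** For all $x$, $\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Definition 1 (Bias floor).** $F(\alpha,\ell)$ is the infimum of the numbers $\varrho$ with the following property. For all $n,d$ and all $L_0,L_1,\Delta,\zeta>0$, some deterministic server makes finitely many exact-gradient queries and returns a list $\mathcal L$ of at most $\ell$ points such that
$$\min_{x\in\mathcal L}\|\nabla f(x)\|\le\varrho\zeta$$
on every instance and under every attack.

Throughout,
$$A=\log(1/\alpha),\qquad \Gamma=\log((\ell+1)\alpha),\qquad \Lambda=\sqrt{A/\Gamma}\quad\text{when }\Gamma>0.$$

## 3 Related Work

**Byzantine-robust distributed optimization.** Karimireddy et al. [2] and Allouah et al. [3] established the heterogeneity floor. Shi et al. [4] and Ruan et al. [5] prove matching bounds for methods built on robust aggregators. These works return one model and assume an honest majority. LiD-FL [6] tolerates a Byzantine majority with $\lfloor1/\alpha\rfloor$ models. Its analysis requires strongly convex losses, identically distributed data and a validation oracle.

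**List-decodable learning.** The closest earlier work is that of Charikar, Steinhardt and Valiant [7]. For strongly convex losses they obtain $O(1/\alpha)$ candidates, with an error that scales as $\widetilde O(\alpha^{-1/2})$. They bound the spectral norm of the gradient covariance, which is a weaker requirement than Assumption 4. Diakonikolas et al. [8] return lists for nonconvex problems in which the corruption does not depend on the query point. Chen et al. [9] study list size against accuracy for a single Gaussian mean. Kane et al. [10] estimate a sequence of means online when a small fixed set of sources is corrupted. None of these results gives the trade-off for adaptive nonconvex optimization, which differs from that for a single mean (Remark 1).

**$(L_0,L_1)$-smoothness in optimization.** The condition and its connection with clipping are due to Zhang et al. [11]. We use the descent inequality and the weighted telescoping argument of [12, 1].

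**Techniques.** Our weights form a Bayesian posterior under noisy observations. They are related to stochastic localization [13] and private multiplicative weights [14], and we analyze them with the classical redundancy bound for mixtures [15]. Lemma 6 combines Maurey's sampling argument with an $\varepsilon$-net argument [16]. Sampling tuples of inliers also appears in [7, 8]. Randomness is removed by the game argument of Ben-David et al. [17].

## 4 New Method: Byz-LCGD

Byz-LCGD (Byzantine-Robust List Clipped Gradient Descent) performs $N$ runs of weighted gradient descent and selects at most $\ell$ of the iterates.

Let $\operatorname{clip}_R$ be the projection onto the ball of radius $R$ around the origin. For $a\in(-1,1)^d$, let
$$B_a(y)=\prod_{k=1}^d\frac{1+a_ky_k}{2},\qquad y\in\{\pm1\}^d,$$
be the product law with mean $a$.

The inputs are a spread bound $\bar\zeta>0$, a trade-off parameter $\theta>0$ and a slack $\omega\in(0,1]$. Put $L=L_0+L_1\zeta$ and
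$$r=\frac{\bar\zeta}{\sqrt\theta},\qquad \rho=\frac{\omega}{4(1+\theta)^2},\qquad Z=\frac{\theta A}{1+\theta},\qquad s=\bar\zeta\sqrt{\frac{T}{2Z}},$$
$$R=\rho s,\qquad \gamma=\frac{\omega\rho^2}{10^5(1+A)(L+L_1R)}.$$
The run length $T$ is the least integer for which
$$R\ge10^5(1+\theta)r/\omega,\qquad \gamma T\ge8\Delta/(\omega r)^2.\tag{1}$$
Since $R=\rho r\sqrt{(1+\theta)T/(2A)}$,
$$T=O\big(1+(\Delta L+\Delta^2L_1^2)/r^2\big),\tag{2}$$
with a hidden factor polynomial in $\theta,1/\omega,A,1/A$.

**Algorithm 1 (Byz-LCGD).**

1. Perform $N$ runs. Each starts from $x^0$ with weights $q_i^0=1/n$ and does the following for $t=0,\dots,T-1$.
   - Query $x^t$, receive $g_1^t,\dots,g_n^t$, and set $z_i^t=\operatorname{clip}_R(g_i^t)$.
   - Set $v^t=\sum_iq_i^tz_i^t$ and $x^{t+1}=x^t-\gamma v^t$.
   - Draw a sign vector $y^t$ from the mixture $\sum_iq_i^tB_{z_i^t/s}$.
   - Set $q_i^{t+1}\propto q_i^tB_{z_i^t/s}(y^t)$, normalized to sum to one.
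2. Let $\mathcal X$ be the pool of all $NT$ queries, counted with multiplicity. Store with each query its replies and the final weights $w_i=nq_i^T$ of its run.
3. Select at most $\ell$ points of $\mathcal X$ by the rule that Appendix C assigns to $(\alpha,\ell)$.

The weights slowly concentrate on workers whose replies resemble one another. The scale $s$ is chosen so that the signs distinguish groups at distance $r$ while revealing little about differences inside the regular group. Each sign vector may be made public once it is drawn.

## 5 Convergence Analysis

**Theorem 1 (Optimal bias floor).** There is an absolute constant $C$ such that the following hold for $\alpha\in(0,1)$ and integers $\ell\ge1$.

(a) If $(\ell+1)\alpha\le1$, then $F(\alpha,\ell)=\infty$.

(b) If $(\ell+1)\alpha>1$, then
$$\frac1{160}\sqrt{\frac{\log(1/\alpha)}{\log((\ell+1)\alpha)}}\;\le\;F(\alpha,\ell)\;\le\;C\sqrt{\frac{\log(1/\alpha)}{\log((\ell+1)\alpha)}}.$$

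(c) If $\alpha\to0$ and $\log\ell/\log(1/\alpha)\to1+\theta_0$ with $0<\theta_0<\infty$, then $F(\alpha,\ell)\to\theta_0^{-1/2}$. Equivalently, $F(\alpha,\ell)/\Lambda\to1$.

The upper bounds use $\operatorname{poly}(n,\ell)\cdot T$ queries. The lower bounds also hold for every randomized protocol with failure probability below $1/(\ell+1)$, whatever messages it uses.

The table lists some special cases.

| Number of models | Regime | Floor |
|---|---|---|
| $1$ | $\delta<1/2$ | $\Theta\big(\zeta\sqrt{\delta/(1-2\delta)}\big)$, known |
| any $\ell$ | $\delta\le1/4$ | $\Theta\big(\zeta\sqrt{\delta/\log(\ell+1)}\big)$ |
| $1/\alpha$ | $1/\alpha$ an integer | $\Theta\big(\zeta\sqrt{\log(1/\alpha)/\alpha}\big)$ |
| $\lceil2/\alpha\rceil$ | any $\alpha$ | $\Theta\big(\zeta\sqrt{\log(1/\alpha)}\big)$ |
| $\lceil\alpha^{-1-\theta}\rceil$ | $\alpha\to0$ | $(1+o(1))\,\zeta/\sqrt\theta$ |

**Remark 1 (Optimization is harder than estimation).** A single gradient can be estimated to accuracy $O(\zeta)$ with $2/\alpha$ candidates. Take the centers of a maximal family of disjoint balls of radius $\sqrt2\zeta$ that each contain at least $\alpha n/2$ replies. Finding a stationary point with this many candidates costs an extra factor $\sqrt{\log(1/\alpha)}$ as $\alpha\to0$, already in dimension one.

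**Theorem 2 (Convergence of Byz-LCGD).** Let Assumptions 1–4 hold, let $(\ell+1)\alpha>1$, and let $\varepsilon>0$ and $\eta\in(0,1)$. With the parameters of Appendix C, Algorithm 1 returns at most $\ell$ points such that, with probability at least $1-\eta$,
$$\min_{x\in\mathcal L}\|\nabla f(x)\|\le C\Lambda\zeta+\varepsilon.$$
Each regular worker computes
$$K=\widetilde O\left(\Big(1+\frac{\Delta L+\Delta^2L_1^2}{\varepsilon^2}\Big)\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\right)$$
stochastic gradients. Here $\widetilde O$ hides logarithms and a polynomial in $n,\ell,1/\delta$. It does not depend on $d$.

**Proof roadmap.**

1. **Descent (Lemma 1).** If $v^t$ tracks the regular mean on average, the run visits points with small gradients.
2. **Tracking (Lemmas 2 and 3).** A run tracks to accuracy $\bar\zeta/\sqrt\theta$ with probability about $\alpha^{1+\theta}$. If $\theta A$ is small, almost all regular workers also put nearly the same weights on the pool.
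3. **Selection (Lemmas 4–6).** The pool is rounded to a list that serves every group with these properties simultaneously.
4. **Lower bounds (Appendix D).** The minimizer is encoded as a string, and each worker knows most of its symbols.

## 6 Conclusion

The honest-majority condition and the single-model bias floor are one endpoint of a trade-off between accuracy and list size. Theorem 1 gives its order everywhere and its leading constant for polynomially long lists.

Several questions remain. We have not optimized the constants or the dependence of the query count on $n$ and $\ell$. The deterministic server comes from backward induction, and we do not claim that it is computationally efficient. The floor is a worst case over $n$ and $\Delta$, and it may be smaller when these are restricted.

## Appendix A. Technical Lemmas

By [12, Lemma 1], restated as [1, Lemma 1], Assumption 2 implies
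$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12\big(L_0+L_1\|\nabla f_i(x)\|\big)e^{L_1\|y-x\|}\|y-x\|^2.$$
Average over $\mathcal G$ and use Assumption 4. For $\|y-x\|\le1/(2L_1)$ this gives
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(L+L_1\|\nabla f(x)\|)\|y-x\|^2.\tag{3}$$

Fix $S\subseteq[n]$ with $|S|\ge\alpha n$. Write $\operatorname{avg}$ for the average over $i\in S$, and $\bar g=\operatorname{avg}g_i$.

**Definition 2.** A transcript is *$S$-admissible with witness $f$* if $f$ is differentiable, satisfies (3) and $f(x^0)-\inf f\le\Delta$, and at every query $x$,
$$\operatorname{avg}\|g_i-\bar g\|^2\le\bar\zeta^2,\qquad\|\bar g-\nabla f(x)\|\le\omega r.$$

With exact gradients and $\bar\zeta=\zeta$, every transcript is $\mathcal G$-admissible, and the true objective is a witness.

A *reply strategy* specifies all $n$ replies as a function of the earlier sign vectors. For a fixed strategy the probability space is finite. The witness may depend on the outcome.

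For one run, define
$$\mu^t=\operatorname{avg}z_i^t,\qquad \mathcal E=\frac1T\sum_{t<T}\|v^t-\mu^t\|^2.$$

**Lemma 1 (Descent).** If a run is $S$-admissible with witness $f$ and $\mathcal E\le10^4r^2$, then
$$\Big(\frac1T\sum_{t<T}\min\{\|\nabla f(x^t)\|,R\}^2\Big)^{1/2}\le(1+\omega)(\sqrt{\mathcal E}+2\omega r).$$

*Proof.* Call the left side $W$. Put
$$c_t=\operatorname{clip}_R(\nabla f(x^t)),\qquad b_t=\max\{1,\|\nabla f(x^t)\|/R\},\qquad d_t=\|v^t-c_t\|.$$
Also put $u_t=f(x^t)-\inf f$, $L_R=L+L_1R$ and $D=\frac1T\sum_td_t^2$. Then $\nabla f(x^t)=b_tc_t$ and $L+L_1\|\nabla f(x^t)\|\le b_tL_R$.

Since $\gamma\le1/(2L_R)$ and $\|v^t\|\le R$, inequality (3) applies and gives
$$u_{t+1}\le u_t-\frac{\gamma b_t}2\big(2\langle c_t,v^t\rangle-\|v^t\|^2\big)=u_t-\frac{\gamma b_t}2\big(\|c_t\|^2-d_t^2\big).$$
Applying (3) with $y=x-\nabla f(x)/(2L+2L_1\|\nabla f(x)\|)$ gives
$$\|\nabla f(x)\|^2\le4(L+L_1\|\nabla f(x)\|)(f(x)-\inf f).$$
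Hence $b_t\le1+4L_Ru_t/R^2$, and
$$u_{t+1}\le\Big(1+\frac{2\gamma L_Rd_t^2}{R^2}\Big)u_t-\frac\gamma2\|c_t\|^2+\frac\gamma2d_t^2.$$
Divide by the partial products of the factors in parentheses and sum over $t$:
$$W^2\le\exp\Big(\frac{2\gamma L_RTD}{R^2}\Big)\Big(D+\frac{2\Delta}{\gamma T}\Big).\tag{4}$$

Clipping is nonexpansive, so $\|\mu^t-\operatorname{clip}_R\bar g^t\|\le\bar\zeta$ and $\|\operatorname{clip}_R\bar g^t-c_t\|\le\omega r$. Thus
$$D\le(101r+\bar\zeta)^2\le10202\,\bar\zeta^2(1+\theta)/\theta.$$
As $T/R^2=2Z/(\rho\bar\zeta)^2$, the exponent in (4) is at most $0.41\omega$. By (1),
$$W\le(1+\omega/4)(\sqrt D+\omega r/2).\tag{5}$$

We now refine the clipping error. If $\|\bar g^t\|\le R/2$, then
$$\|\mu^t-\operatorname{clip}_R\bar g^t\|\le\operatorname{avg}\big(\|g_i^t-\bar g^t\|-R/2\big)_+\le\bar\zeta^2/(2R).$$
Otherwise the error is at most $\bar\zeta\le(2\bar\zeta/R)(\|c_t\|+\omega r)$. By (1), both bounds are at most $\omega r/2+\omega\|c_t\|/4$. Therefore
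$$\sqrt D\le\sqrt{\mathcal E}+\tfrac32\omega r+\tfrac14\omega W.$$
Substitute this into (5) and use $(1+\omega/4)/(1-5\omega/16)\le1+\omega$. ∎

For the next lemma, fix a reply strategy for one run. Let $Q$ be the law of $y=(y^0,\dots,y^{T-1})$. For each $i\in[n]$ define the probability law
$$P_i(y)=\prod_{t<T}B_{z_i^t/s}(y^t).$$
The weight update is Bayes' rule, so
$$Q=\frac1n\sum_{i=1}^nP_i,\qquad w_i=P_i/Q.\tag{6}$$

**Lemma 2 (Tracking).** Suppose that every outcome of the run is $S$-admissible.

(i) We have
$$Q\big(\mathcal E\le(1+\omega)^2r^2\big)\ge p:=\frac{\omega\alpha}2\exp\Big(-(1+\omega)^3\theta A-4\sqrt{\theta A/\omega}\Big).$$

(ii) If $\omega=1$ and $\theta\le1$, there is a law $P$ of full support with $\mathbb E_P\mathcal E\le6r^2$ and $\operatorname{avg}\mathrm{KL}(P\|P_i)\le2\theta A$.

*Proof.* For $\lambda\in[0,\theta]$, let
$$m^t=\frac{\mu^t+\lambda(\mu^t-v^t)}s,\qquad P(y)=\prod_{t<T}B_{m^t}(y^t).$$
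The vectors $m^t$ and $z_i^t/s$ have norm at most $\rho':=(1+2\theta)\rho\le\omega/(2+2\theta)$. Clipping does not increase pairwise distances, so $\operatorname{avg}\|z_i^t-\mu^t\|^2\le\bar\zeta^2$. Consequently,
$$H:=\frac12\sum_t\operatorname{avg}\|m^t-z_i^t/s\|^2\le Z+\lambda^2Z\mathcal E/\bar\zeta^2.\tag{7}$$

We first bound $\mathrm{KL}(P\|Q)$ from above. By (6) and the AM–GM inequality,
$$\log(P/Q)\le A+\operatorname{avg}\log(P/P_i).\tag{8}$$
In each coordinate, $\mathrm{KL}(B_m\|B_a)$ is the Bregman divergence of a function with second derivative $1/(1-x^2)$. For $\|m\|,\|a\|\le\rho'$ this gives
$$\mathrm{KL}(B_m\|B_a)\le\frac{\|m-a\|^2}{2(1-\rho'^2)}.\tag{9}$$
By the chain rule, $\mathrm{KL}(P\|Q)\le A+\mathbb E_PH/(1-\rho'^2)$.

For a lower bound, let $Y$ be drawn from the mixture at time $t$. Apply Hoeffding's lemma to the signs, and then to the choice of component. For every $h\in\mathbb R^d$,
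$$\log\mathbb E\exp\langle h,Y-v^t/s\rangle\le(1+\rho^2)\|h\|^2/2.$$
By the Donsker–Varadhan inequality, the divergence of $B_{m^t}$ from this mixture is at least $\|m^t-v^t/s\|^2/(2+2\rho^2)$. Summing over $t$,
$$\mathrm{KL}(P\|Q)\ge\frac{(1+\lambda)^2}{1+\rho^2}\cdot\frac{Z\,\mathbb E_P\mathcal E}{\bar\zeta^2}.$$

Combine the two bounds with (7) and multiply by $1-\rho'^2$:
$$\big(1+2\lambda-2\rho'^2(1+\lambda)^2\big)\frac{Z\,\mathbb E_P\mathcal E}{\bar\zeta^2}\le A+Z.$$
Here $2\rho'^2(1+\lambda)^2\le\omega/(1+\omega)$ and $(A+Z)/Z=(1+2\theta)/\theta$. Hence
$$\mathbb E_P\mathcal E\le(1+\omega)\frac{1+2\theta}{1+2\lambda}r^2.\tag{10}$$
Part (ii) follows from (7), (9) and (10) with $\lambda=0$.

For (i), take $\lambda=\theta$ and let $E=\{\mathcal E\le(1+\omega)^2r^2\}$. Markov's inequality and (10) give $P(E)\ge\omega/2$. By (7), $H\le(1+\omega)^2\theta A$ on $E$, and $\mathbb E_PH\le2\theta A$.

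Under $P$, write $\operatorname{avg}\log(P/P_i)$ as the sum of the conditional means of its increments plus a martingale $M$. By (9), the first part is at most $(1+\omega)H$. For $y=\pm1$ we have
$$\log(1+xy)=\tfrac12\log(1-x^2)+y\operatorname{artanh}x,$$
and $\operatorname{artanh}$ is $\frac43$-Lipschitz on $[-\frac12,\frac12]$. The coordinates of $y^t$ are conditionally independent, so
$$\mathbb E_PM^2\le\tfrac{32}9\mathbb E_PH\le8\theta A.$$
By Cauchy–Schwarz, $\mathbb E_P[M\mid E]\le4\sqrt{\theta A/\omega}$. Finally, Jensen's inequality gives
$$Q(E)\ge P(E)\exp\big(-\mathbb E_P[\log(P/Q)\mid E]\big),$$
and (8) completes the proof. ∎

Say that worker $i$ *endorses* $x\in\mathcal X$ if its reply at $x$ has norm at most $2\cdot10^4r$. With $w_i(x)$ the final weight in the run of $x$, define
$$\pi_i(x)=\frac{w_i(x)\,\mathbf 1\{i\text{ endorses }x\}}{1.001\,NT},\qquad \mathcal O(i,j)=\sum_{x\in\mathcal X}\min\{\pi_i(x),\pi_j(x)\}.$$
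The server can compute these numbers. A *$\chi$-clique* is a set $\mathcal C$ of workers with $\mathcal O(i,j)\ge\chi$ for all $i,j\in\mathcal C$, including $i=j$. Let $h(u)=u-1+e^{-u}$.

**Lemma 3 (The pool).** Fix any reply strategy. In each part below, with probability at least $1-\eta$, either the transcript is not $S$-admissible or the conclusion holds.

(i) Let $N\ge8\log(1/\eta)/p$. For every witness $f$, at least an $\omega p/4$ fraction of $\mathcal X$ satisfies $\|\nabla f(x)\|\le(1+\omega)^5r$.

(ii) Let $\omega=1$, $\theta\le1$, $u>0$ and $N\ge10^6n^2e^{2u}\log(2n^2/\eta)$. Then $\sum_x\pi_i(x)\le1$ for all $i\in[n]$, and $S$ contains a $0.99e^{-u}$-clique of size at least $(1-\xi)|S|$, where
$$\xi=10^3\theta\big(1+2A/h(u)\big).$$

*Proof.* We may assume that every outcome is admissible. Indeed, at the first reply that would destroy admissibility, switch permanently to the gradients of a witness for the preceding transcript. This does not change the admissible outcomes or their probabilities.

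(i) Given the earlier runs, each run has $\mathcal E\le(1+\omega)^2r^2$ with probability at least $p$. By the Chernoff bound, at least $pN/2$ runs do so, except with probability $e^{-pN/8}\le\eta$.

In such a run, the bound of Lemma 1 is at most $(1+\omega)^4r$. By Markov's inequality, at least an $\omega/2$ fraction of its iterates has $\min\{\|\nabla f\|,R\}\le(1+\omega)^5r$. This threshold is less than $R$.

(ii) Condition on the earlier runs. Take $P$ from Lemma 2(ii), and extend it by an independent uniform index $t$. We have $P(\mathcal E>10^4r^2)\le6\cdot10^{-4}$. Outside this event, the bound of Lemma 1 is at most $204r$. Hence
$$P\big(\|\bar g^t\|>(10^4+1)r\big)\le0.002.$$

Put $X_i=\log(P/P_i)$ and
$$\beta_i=P(X_i>u)+P(\|g_i^t-\bar g^t\|>r).$$
The function $h$ is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$, and $\mathbb E_Ph(X_i)=\mathrm{KL}(P\|P_i)$. Markov's inequality therefore gives
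$$\operatorname{avg}\beta_i\le2\theta A/h(u)+\theta=10^{-3}\xi.$$

Let $Y_{ij}\in[0,n]$ be $\min\{w_i,w_j\}$ times the fraction of this run's iterates that both workers endorse. By (6), for $i,j\in S$,
$$\mathbb E_QY_{ij}\ge e^{-u}(0.998-\beta_i-\beta_j).$$
Also $w_i\in[0,n]$ and $\mathbb E_Qw_i=1$ for every $i\in[n]$.

Let $\mathcal C$ consist of the $i\in S$ whose $\beta_i$, averaged over the runs, is at most $10^{-3}$. Then $|\mathcal C|\ge(1-\xi)|S|$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\eta$:

- the run average of every $w_i$ is at most $1.001$;
- the run average of every $Y_{ij}$ is at least the average of its conditional means minus $10^{-3}e^{-u}$.

On this event, $\sum_x\pi_i(x)\le1$ for all $i$, and $\mathcal O(i,j)\ge0.995e^{-u}/1.001\ge0.99e^{-u}$ on $\mathcal C$. ∎

## Appendix B. Selection Rules

The rules below are deterministic functions of the pool. Probability is used only to show that the required choices exist.

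In Lemmas 4 and 5 we assume $\sum_x\pi_i(x)\le1$ for all $i$, and $0<a\le n$. Both rules maintain a set $U$ of live workers, initially $[n]$. The *neighbors* of $i$ are the workers $j\in U$ with $\mathcal O(i,j)\ge\chi$.

**Lemma 4 (Rounding without loss in size).** Let $\chi=0.98$. One can select at most $n/a$ points so that, for every $\chi$-clique $\mathcal C$ with $|\mathcal C|\ge a$, some selected point is endorsed by at least a $1/(2+2\log(n/a))$ fraction of $\mathcal C$.

*Proof.* Say that a set $J$ of points *retires* $j\in U$ if at most $a/2$ neighbors of $j$ endorse no point of $J$. Repeat the following step for as long as possible: choose a nonempty $J$ with $|J|\le1+\log(n/a)$ that retires at least $a|J|$ workers, select its points, and remove the retired workers from $U$. At most $n/a$ points are selected in total.

We claim that a step is possible whenever $U$ contains a clique $\mathcal C$ of size at least $a$. Let $i\in U$ have the largest number of neighbors, say $Va$. Then $1\le V\le n/a$.

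*Case $V\le5/4$.* Draw a point from the normalization of $\pi_{i_0}$, for some $i_0\in\mathcal C$. Each member of $\mathcal C$ endorses it with probability at least $0.98$. So some point is endorsed by at least $0.98a$ members of $\mathcal C$. Every $j\in\mathcal C$ has these members among its at most $1.25a$ neighbors. This single point therefore retires all of $\mathcal C$.

*Case $V>5/4$.* Pointwise,
$$\min\{\pi_i,\pi_{j'}\}\ge\min\{\pi_i,\pi_j\}+\min\{\pi_j,\pi_{j'}\}-\pi_j.$$
So $\mathcal O(i,j')\ge0.96$ whenever $j$ is a neighbor of $i$ and $j'$ is a neighbor of $j$.

Draw $k=\lceil\log_{10}V\rceil$ independent points from the normalization of $\pi_i$. Each such $j'$ endorses none of them with probability at most $25^{-k}$. By the choice of $i$, each $j$ has at most $Va$ neighbors. By Markov's inequality, a neighbor $j$ of $i$ fails to be retired with probability at most $2V25^{-k}$. The expected number of retired workers is thus at least
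$$Va\,(1-2V25^{-k})\ge ka.$$
For $k=1$, this follows by concavity from the values at $V=5/4$ and $V=10$. For $k\ge2$, the left side is at least $0.68\cdot10^{k-1}a$. The claim follows.

Hence every clique $\mathcal C$ of size at least $a$ eventually loses a member. At the first such step, all of $\mathcal C$ are neighbors of the retired member. So at least half of $\mathcal C$ endorse a point of $J$, and one point of $J$ is endorsed by at least $|\mathcal C|/(2|J|)$ of them. ∎

**Lemma 5 (Rounding with small overlap).** Let $0<\chi\le1$. One can select at most $512n/(\chi^2a)$ points so that, for every $\chi$-clique $\mathcal C$ with $|\mathcal C|\ge a$, some selected point is endorsed by at least a $\chi/32$ fraction of $\mathcal C$.

*Proof.* Form a set $J$ by including each $x$ independently with probability
$$\nu(x)=\min\Big\{1,\frac{64}{\chi^2a}\sum_{j\in U}\pi_j(x)\Big\}.$$
For $i,j\in U$, the quantity
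$$\widehat{\mathcal O}(i,j)=\sum_{x\in J}\frac{\min\{\pi_i(x),\pi_j(x)\}}{\nu(x)}$$
is an unbiased estimate of $\mathcal O(i,j)$. Moreover,
$$\sum_{j\in U}\operatorname{Var}\widehat{\mathcal O}(i,j)\le\sum_{x:\,0<\nu(x)<1}\frac{\pi_i(x)\sum_{j\in U}\pi_j(x)}{\nu(x)}\le\frac{\chi^2a}{64}.$$
By Chebyshev's inequality, the expected number of neighbors $j$ of $i$ with $\widehat{\mathcal O}(i,j)<\chi/2$ is at most $a/16$.

Retire $i$ if it has at most $a/2$ such neighbors and $\widehat{\mathcal O}(i,i)\le8$. This happens with probability at least $3/4$. By Markov's inequality, some outcome has $|J|\le256|U|/(\chi^2a)$ and retires at least half of $U$. Select this $J$ and repeat until $U$ is empty. The sizes sum to at most $512n/(\chi^2a)$.

At the first step that retires a member $i$ of $\mathcal C$,
$$\frac\chi4\le\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\widehat{\mathcal O}(i,j)\le\sum_{x\in J}\frac{\pi_i(x)}{\nu(x)}\cdot\frac{|\{j\in\mathcal C:j\text{ endorses }x\}|}{|\mathcal C|}.$$
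The coefficients $\pi_i(x)/\nu(x)$ sum to at most $8$, which proves the lemma. ∎

Endorsement certifies a small gradient. If the transcript is $S$-admissible and a fraction $\varphi$ of $S$ endorses $x$, then one of those replies is within $\bar\zeta/\sqrt\varphi$ of $\bar g$. So every witness satisfies
$$\|\nabla f(x)\|\le(2\cdot10^4+1)r+\bar\zeta/\sqrt\varphi.\tag{11}$$

**Lemma 6 (Long lists).** Let $b=\lceil16\theta/\omega^2\rceil$ and $m=\lceil\log_2(8\ell)\rceil$. Let $r_1>0$ and $p'\in(0,1]$ satisfy
$$p'\ell/2\ge bmA+\log4.\tag{12}$$
One can select at most $\ell$ points with the following property. Suppose that $|S|\ge\alpha n$, that the transcript is $S$-admissible with witness $f$, and that at least a $p'$ fraction of $\mathcal X$ has $\|\nabla f\|\le r_1$. Then a selected point has $\|\nabla f\|\le r_1+4\omega r$.

*Proof.* Split each tuple in $[n]^{bm}$ into $m$ blocks of $b$ workers. The tuple *accepts* $x$ if more than half of its blocks have a mean reply of norm at most $r_1+2\omega r$. It is *popular* if it accepts at least a $p'/2$ fraction of $\mathcal X$.

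Select $\ell$ points that minimize the number of popular tuples accepting none of them. By comparison with a random choice and (12), this number is at most
$$n^{bm}e^{-p'\ell/2}\le|S|^{bm}/4.$$

Now draw a tuple uniformly from $S^{bm}$. At a fixed $x$, each block mean is within $2\omega r$ of $\nabla f(x)$ with probability at least $15/16$. The probability that at least half of the blocks fail is at most $2^m16^{-m/2}=2^{-m}\le1/(8\ell)$. It follows that:

- the tuple is unpopular with probability at most $1/4$, by Markov's inequality;
- it is popular but accepts no selected point with probability at most $1/4$;
- it accepts a selected point with $\|\nabla f\|>r_1+4\omega r$ with probability at most $1/8$.

Some tuple avoids all three events, and it accepts a selected point of the required kind. ∎

## Appendix C. Proofs of the Upper Bounds

**Proposition 1.** There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $\Gamma>0$, $\theta=c/\Lambda^2$ and $\omega=1$. For a suitable $N\le\operatorname{poly}(n,\ell)\log(2/\eta)$, there is a rule selecting at most $\ell$ points such that, for every $S$ with $|S|\ge\alpha n$ and every reply strategy, the following holds with probability at least $1-\eta$. Every witness $f$ of $S$-admissibility satisfies
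$$\min_{x\in\mathcal L}\|\nabla f(x)\|\le C\Lambda\bar\zeta.$$

*Proof.* We have $\theta A=c\Gamma$ and $r=\Lambda\bar\zeta/\sqrt c$. We first fix a large absolute constant $\Gamma_0\ge16$, and then a sufficiently small $c\le1/40$. If a rule's prerequisites fail, the server returns $x^0$. Note that $\ell\alpha\ge e^\Gamma/2$.

*Case 1: $\Gamma\le\Gamma_0$ and $\alpha\ge3/4$.* At each pool point, choose a set $S'$ of at least $\alpha n$ replies with variance at most $\bar\zeta^2$, and use their mean as an estimate. Return the point whose estimate has the smallest norm.

For $I=S\cap S'$, the decomposition of variance shows that the mean over $I$ is within
$$\bar\zeta\sqrt{|S\setminus I|/|I|}\le\bar\zeta\sqrt{(1-\alpha)/(2\alpha-1)}\le\bar\zeta\sqrt{2A}$$
of the mean over $S$. The same holds for $S'$. Each estimate therefore has error at most $r+\bar\zeta\sqrt{8A}$. By Lemma 3(i), the pool contains a point with $\|\nabla f\|\le32r$. Since $A\le\Gamma_0\Lambda^2$, the returned point has gradient norm $O(\Lambda\bar\zeta)$.

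*Case 2: $\Gamma\le\Gamma_0$ and $\alpha<3/4$.* Here $A>1/4$, so $\theta\le4c\Gamma$. Apply Lemma 3(ii) with $u=0.01$. Then $0.99e^{-u}\ge0.98$ and $\xi=O(c\Gamma)$. For small $c$ we have $\theta\le1$ and $\xi\le\min\{\Gamma,1\}/2$. In particular $1-\xi>e^{-\Gamma}$.

Apply Lemma 4 with $a=(1-\xi)\alpha n$. It selects at most
$$\frac1{(1-\xi)\alpha}<\frac{e^\Gamma}\alpha=\ell+1$$
points, hence at most $\ell$. One of them is endorsed by at least a $1/(8+4A)$ fraction of $S$. Since $8+4A\le36\Gamma_0\Lambda^2$, inequality (11) gives the result.

*Case 3: $\Gamma>\Gamma_0$ and $A>e^{\Gamma/4}$.* Here $\theta\le4c$. Apply Lemma 3(ii) with $u=\Gamma/8\ge2$. Since $h(u)\ge u/2$, we have $\xi\le36000c\le1/2$.

Apply Lemma 5 with $a=\alpha n/2$ and $\chi=0.99e^{-\Gamma/8}$. It selects at most $1100e^{\Gamma/4}/\alpha$ points, which is at most $\ell$ for large $\Gamma_0$. One of them is endorsed by at least a $\chi/64$ fraction of $S$. Since
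$$e^{\Gamma/8}\le Ae^{-\Gamma/8}\le8\Lambda^2,$$
inequality (11) gives the result.

*Case 4: $\Gamma>\Gamma_0$ and $A\le e^{\Gamma/4}$.* Apply Lemma 3(i), and Lemma 6 with $p'=p/4$ and $r_1=32r$. We have $8c\Gamma+4\sqrt{c\Gamma}\le\Gamma/4+2$, so $p'\ell/2\ge e^{3\Gamma/4}/240$. On the other hand,
$$bmA\le(A+\Gamma)\big(4+1.5(A+\Gamma)\big)=O(e^{\Gamma/2}).$$
Thus (12) holds for large $\Gamma_0$, uniformly in $c\le1/40$. A selected point has $\|\nabla f\|\le36r$.

In every case, the value of $N$ required by Lemma 3 is at most $\operatorname{poly}(n,\ell)\log(2/\eta)$. ∎

**Upper bound in Theorem 1(b).** Take $\bar\zeta=\zeta$ and $\eta=2^{-n-1}$. Consider a game with $NT$ rounds. In each round an opponent chooses all $n$ replies, and then the server chooses the sign vector. The queries and the final list are computed as in Algorithm 1. The server wins if the bound of Proposition 1 holds for every $S$ with $|S|\ge\alpha n$ and every witness of $S$-admissibility.

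This game has perfect information and finite length, so one player has a winning strategy. Against any fixed opponent strategy, random signs win with probability at least $1-2^n\eta>0$, by Proposition 1 and a union bound over $S$. The opponent therefore has no winning strategy, and the server has one. It is a deterministic method as required by Definition 1. ∎

**Upper bound in Theorem 1(c).** Fix $\theta<\theta_0$ and $\omega\in(0,1]$ with $(1+\omega)^3\theta<\theta_0$. As $\alpha\to0$,
$$p':=\omega p/4=\alpha^{1+(1+\omega)^3\theta+o(1)}.$$
So $p'\ell$ grows like a positive power of $1/\alpha$, whereas $bmA=O(A^2)$. Condition (12) holds for small $\alpha$. Lemmas 3(i) and 6 give gradient norm at most $((1+\omega)^5+4\omega)\zeta/\sqrt\theta$. The game argument again makes the server deterministic. Let $\omega\to0$, and then $\theta\to\theta_0$. ∎

**Proof of Theorem 2.** Use Proposition 1 with failure probability $\eta/2$, and put
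$$\bar\zeta=\zeta+\frac{\varepsilon}{C\Lambda},\qquad\tau=\frac{\varepsilon}{C\max\{1,\Lambda\}}.$$
By [18], the geometric median of $O(\log(2/\eta'))$ independent batch means, each of size $O(1+\sigma^2/\tau^2)$, is within $\tau$ of the true mean with probability at least $1-\eta'$. Each regular worker replies with this estimate, using $\eta'=\eta/(2nNT)$.

With probability at least $1-\eta/2$, all regular replies are $\tau$-accurate. Their standard deviation is then at most $\zeta+\tau\le\bar\zeta$, and their mean is within $\tau\le r$ of $\nabla f$. So the transcript is $\mathcal G$-admissible with the true objective as a witness.

Fixing the random seeds of the oracles and of the attackers defines a reply strategy, so Proposition 1 applies. A union bound gives the accuracy $C\Lambda\bar\zeta=C\Lambda\zeta+\varepsilon$ with probability at least $1-\eta$. The bound on $K$ follows from (2), $r\ge\varepsilon/C$ and the batch size, apart from the factor $\max\{1,\Lambda^2\}$ in $1/\tau^2$.

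To control this factor, run the method with $\alpha'=\lceil\alpha n\rceil/n$ in place of $\alpha$ whenever $\alpha'<1$. This preserves $G\ge\alpha'n$ and does not increase $\Lambda$. It also gives $(\ell+1)\alpha'\ge1+1/n$ and $1-\alpha'\ge1/n$, so $\Lambda^2=O(n\log n)$ and $1/A\le n$. If $\alpha'=1$, all workers are regular, and we use $\max\{\alpha,3/4\}$ instead, for which $\Lambda\le1$. ∎

## Appendix D. Proofs of the Lower Bounds

We construct one population of workers, each with a fixed $L_0$-smooth loss that is bounded below. We also construct at least $M=\ell+1$ *labels* $y$. Each label specifies a regular set $\mathcal G_y$ that contains at least an $\alpha$-fraction of the workers and satisfies Assumption 4. Let $f_y$ be its average loss. We take $\Delta$ large enough for all labels.

Under every label, all workers follow the protocol with their own losses. The distribution of the output therefore does not depend on the label. Suppose that the sets
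$$\{x:\|\nabla f_y(x)\|<r\}\tag{13}$$
are pairwise disjoint. Any list of $\ell$ points misses one of the first $M$ of them. So for some label, the protocol has error at least $r$ with probability at least $1/M$. In particular $F(\alpha,\ell)\ge r/\zeta$.

**Proof of Theorem 1(a).** Take $M$ disjoint groups of equal size. Give all workers in a group the same quadratic loss, and place the minimizers arbitrarily far apart. ∎

### D.1 A one-dimensional construction

The labels are strings in $[q]^k$, ordered lexicographically. Each worker holds a box $z=z_1\times\dots\times z_k$ with $z_j\subseteq[q]$, and it belongs to $\mathcal G_y$ exactly when $y\in z$. Call coordinate $j$ *blurred* if $|z_j|>1$.

**Lemma 7.** Suppose that the following hold for every label $y$, every coordinate $j$ and a uniformly random worker of $\mathcal G_y$.

- Coordinate $j$ is blurred with a probability $\varphi_{y,j}\le\varphi$ that satisfies $\varphi_{y,j}(1-\varphi_{y,j})\le\nu$.
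- Each fixed symbol other than $y_j$ lies in $z_j$ with probability at most $\beta$.

If $\beta>0$ and $\varphi+\beta<1$, there are losses on $\mathbb R$ for which the sets (13) are disjoint, with
$$r=\zeta\,\frac{1-\varphi-\beta}{\sqrt\nu+\sqrt\beta}.$$

*Proof.* For a label $x$ and a box $z$, find the first $j$ with $x_j\notin z_j$, and define
$$g_x(z)=\begin{cases}1&\text{if there is no such }j,\\ \operatorname{sign}(x_j-c)&\text{if }z_j=\{c\},\\ 0&\text{if }j\text{ is blurred.}\end{cases}$$
On $\mathcal G_x$ this function equals $1$.

For $y\ne x$, let $j$ be the first coordinate at which the two labels differ. On $\mathcal G_y$,
$$g_x(z)=\operatorname{sign}(x_j-y_j)\,\mathbf 1\{|z_j|=1\}$$
unless $x_j\in z_j$. This exception has probability at most $\beta$ and changes the value by at most $1$. Hence the standard deviation of $g_x$ on $\mathcal G_y$ is at most $\sqrt\nu+\sqrt\beta$. Its mean is at least $1-\varphi-\beta$ if $x\ge y$, and at most $-(1-\varphi-\beta)$ if $x<y$.

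Place the labels in order at equally spaced nodes of $\mathbb R$. Add a node with $g\equiv-1$ on the left and a node with $g\equiv1$ on the right. Let the derivative of worker $z$'s loss equal $\zeta g_x(z)/(\sqrt\nu+\sqrt\beta)$ at node $x$. Interpolate linearly between nodes and extend by constants.

Each loss is bounded below, and it is $L_0$-smooth if the spacing is large. Standard deviation is a seminorm, so Assumption 4 also holds between nodes. Finally, $|f_y'|\ge r$ outside the open interval between node $y$ and its predecessor. These intervals are disjoint. ∎

**Lower bound in Theorem 1(c).** Fix integers $0<j<k$ with $j/(k-j)>\theta_0$, and a large integer $b$. Let $q$ be the largest multiple of $b$ with $q^{k-j}b^j\le1/\alpha$.

Take one worker for every box that has $j$ coordinates of size $q/b$ and $k-j$ singleton coordinates. Every label in $[q]^k$ has regular fraction $q^{-(k-j)}b^{-j}\ge\alpha$. The number of labels is $q^k=\alpha^{-k/(k-j)+o(1)}$, which exceeds $\ell$ for small $\alpha$.

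Lemma 7 applies with $\varphi=j/k$, $\nu=\varphi(1-\varphi)$ and $\beta=1/b$. Letting $b\to\infty$ gives
$$\liminf F(\alpha,\ell)\ge\sqrt{(k-j)/j}.$$
Now let $j/(k-j)$ decrease to $\theta_0$. ∎

### D.2 A quadratic construction

**Lemma 8.** If $M\alpha>1$, there is an instance in which the sets (13) are disjoint, with $r^2=\zeta^2A/(320\log M)$.

*Proof.* Let $q=\max\{2,\lfloor1/\alpha\rfloor\}$, so $q\le M$. Choose a rational $\psi$ between $\frac12\min\{1,1/\alpha-1\}$ and $\min\{1,1/\alpha-1\}$. Considering $\alpha\le1/2$ and $\alpha>1/2$ separately gives
$$1+\psi(q-1)\le1/\alpha,\qquad\psi\log q\ge A/4.$$

Let $k=\lceil4\log M/\log q\rceil\le5\log M/\log q$. A Hamming ball of radius $k/8$ in $[q]^k$ has at most $2^{0.55k}q^{k/8}\le q^{3k/4}$ elements. A greedy choice therefore gives $M$ labels at pairwise distance at least $k/8$.

Let $e_{j,c}$, for $j\in[k]$ and $c\in[q]$, be orthonormal vectors. For a suitable integer $G$, take $\psi G/k$ workers of each type $(j,c)$, with loss
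$$\frac{L_0}2\|x\|^2+\frac\zeta{\sqrt\psi}\langle e_{j,c},x\rangle.$$
They are regular when $y_j=c$. Add $(1-\psi)G$ workers with loss $L_0\|x\|^2/2$, who are always regular.

Each label has $G$ regular workers out of $n=G(1+\psi(q-1))\le G/\alpha$, and its heterogeneity is at most $\zeta$. For distinct labels and every $x$,
$$\|\nabla f_y(x)-\nabla f_{y'}(x)\|^2\ge\frac{\psi\zeta^2}{4k}\ge\frac{\zeta^2A}{80\log M}=4r^2.\qquad∎$$

### D.3 Lower bound in Theorem 1(b)

Put $m=\log M=A+\Gamma$. If $\Gamma>m/72$, Lemma 8 gives $r^2\ge\zeta^2A/(23040\,\Gamma)$, so $r\ge\Lambda\zeta/160$.

Now let $\Gamma\le m/72$. We construct binary instances in which every coordinate is blurred with probability at most $\varphi:=18\Gamma/m\le1/4$.

*If $\Gamma\le1/8$,* let $k=\lfloor\log_2M\rfloor\ge m/2$. Use the first $M$ strings of $\{0,1\}^{k+1}$ as labels. Choose a rational $\psi\in[4\Gamma,8\Gamma]$ and a suitable integer $G$.

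For each of the $2^k$ labels that begin with $0$, let $\psi G$ of its $G$ regular workers have exactly one of the last $k$ bits blurred, evenly over the positions. Each such worker is shared by two labels. All other workers hold singleton boxes. Then
$$n/G=M-2^k\psi/2\le M(1-\Gamma)\le1/\alpha.$$
Each coordinate is blurred with probability at most $\psi/k\le\varphi$.

*If $\Gamma>1/8$,* let $k=\lceil\log_2M\rceil\ge m$ and $j=\lceil1+\Gamma/\log2\rceil\le18\Gamma$. Use all strings in $\{0,1\}^k$ as labels, and take one worker for every box with exactly $j$ blurred coordinates. Then
$$n/G=2^{k-j}\le Me^{-\Gamma}=1/\alpha.$$
Each coordinate is blurred with probability $j/k\le\varphi$.

In both cases Lemma 7 applies with $\nu=\beta=\varphi$. It gives
$$r^2\ge\frac{\zeta^2}{16\varphi}=\frac{\zeta^2m}{288\,\Gamma}\ge\frac{\Lambda^2\zeta^2}{288}.$$
This completes the proof of Theorem 1. ∎
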